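# Relaxations in the original space from a spanning dual decomposition: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Take a linear program over an extended formulation that has an optimal solution, and delete the constraints with zero optimal multiplier. Van Vyve and Wolsey showed that the optimal set of this reduced program is recovered in the original space by writing the multiplier vector as a positive combination of rays that span the projection cone. We prove this in one step, without describing either optimal set. We also construct such a decomposition, in polynomial time for rational data, using at most $2r-2$ extreme rays when the cone has dimension $r\ge2$. An example shows that $r$ extreme rays, the number originally stated, do not always suffice.

## 1 Introduction

Let

$$z=\min\{cx : Ax\ge b,\ Bx+Dw\ge d,\ x\in\mathbb R^n,\ w\in\mathbb R^p\} \tag{1}$$

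be a linear program with an optimal solution. In the case of interest, (1) is the relaxation of an integer program in the variables $x$, and $Bx+Dw\ge d$ is an extended formulation for some of its constraints. As an alternative to the method of Benders (1962), Van Vyve and Wolsey (2013) use a single optimal dual solution to replace (1) by a program

$$\min\{cx : Ax\ge b,\ Cx\ge e\} \tag{2}$$

without the variables $w$. The aims are that

(i) the optimal value and the optimal vectors $x$ be retained,

(ii) the system $Cx\ge e$ be small and computable in polynomial time,

(iii) its inequalities be strong, which here means that they come from extreme rays of the projection cone.

Their main result (their Proposition 3) establishes (i) for the reduced program obtained from (1) by deleting the constraints with zero multiplier, provided that the rays used span the cone. Their proof fixes a primal optimum and describes the optimal set of the reduced program through a lineality space. It then shows that every cut is tight at that optimum, describes the optimal set of (2) in the same way, and matches the two descriptions by orthogonality. We know of no other proof. In related work, Chen et al. (2023) recover the Dantzig–Wolfe bound with one cut per block and study the dimension of the optimal face, and Ota et al. (2025) obtain cuts by projecting a basis cone.

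Here we look only at the points that are added in passing to (2), and show that each has value greater than $z$. Orthogonality and positivity of the weights are taken from the original proof. What disappears is

(a) the reference primal solution, along with complementary slackness and the tightness of the cuts,

(b) the description of the optimal set of the reduced program,

(c) the description of the optimal set of (2).

Section 2 contains this proof, followed by a construction of the required decomposition and an exact criterion for the two optimal sets to agree. Section 3 gives an example showing why the original construction has to be amended.

## 2 Spanning decompositions

### The relaxation

The scheme is that of Van Vyve and Wolsey. Multipliers are row vectors.

(i) Find an optimal dual solution $(v^*,u^*)\ge0$ of (1), so that

$$v^*A+u^*B=c,\qquad u^*D=0,\qquad v^*b+u^*d=z. \tag{3}$$

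(ii) Delete the constraints with zero multiplier, keeping the same notation for those that remain. Now $(v^*,u^*)>0$. As (3) still holds, the minimum of $cx$ over

$$Y=\{x : Ax\ge b,\ Bx+Dw\ge d\text{ for some }w\}$$

is still $z$. We assume that some row of $Bx+Dw\ge d$ remains, since otherwise no cuts are needed.

(iii) Let $L=\{u:uD=0\}$, let $r=\dim L$, and let $U=\{u\in L:u\ge0\}$ be the projection cone. Choose a *spanning decomposition* of $u^*$, meaning an expression

$$u^*=\sum_{j=1}^T\lambda_ju^j\quad\text{with }\lambda_j>0,\ u^j\in U\text{ and }\operatorname{span}\{u^1,\dots,u^T\}=L.$$

(iv) Take as the relaxation

$$R=\{x : Ax\ge b,\ u^jBx\ge u^jd\text{ for }j=1,\dots,T\}.$$

Write $Y^{\rm opt}$ and $R^{\rm opt}$ for the sets of minimizers of $cx$ over $Y$ and $R$. Proposition 3 of Van Vyve and Wolsey is the equality below, for the case in which $T=r$ and the $u^j$ are extreme rays.

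**Theorem 1** *For every spanning decomposition, $Y\subseteq R$ and $cx>z$ for all $x\in R\setminus Y$. Consequently $\min\{cx:x\in R\}=z$ and*

$$R^{\rm opt}=Y^{\rm opt}.$$

*Proof* Multiplying $Bx+Dw\ge d$ by each $u^j$ gives $Y\subseteq R$. If $x\in R\setminus Y$, the system $Dw=d-Bx$ has no solution. Thus $Bx-d$ lies outside the column space of $D$, which is $L^\perp$, and so $u^j(Bx-d)\ne0$ for some $j$. By (3),

$$cx-z=v^*(Ax-b)+\sum_{j=1}^T\lambda_j\,u^j(Bx-d). \tag{4}$$

All terms on the right are nonnegative because $x\in R$, and one is nonzero. Hence $cx>z$. □

### Finding the decomposition

The proof of the main result is complete. We now turn to aims (ii) and (iii). Van Vyve and Wolsey appeal to Carathéodory's theorem for a spanning decomposition into $r$ extreme rays. However, the rays that receive positive weight in that theorem need not span $L$.

The appropriate result is that of Steinitz (1913–1916): an interior point of the convex hull of a set in $\mathbb R^k$ is interior to the convex hull of at most $2k$ of its points. We prove the conic form needed here. The argument follows the usual pattern of choosing a basis and then making one Carathéodory decomposition; see for instance Bárány and Qi (2025, Sect. 2).

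If $r=1$, then $u^*$ is an extreme ray and is its own spanning decomposition.

**Proposition 2** *If $r\ge2$, then $u^*$ has a spanning decomposition into at most $2r-2$ extreme rays of $U$. It also has one with exactly $r$ terms, at least $r-1$ of which are extreme rays. For rational $D$ and $u^*$, both can be found in polynomial time.*

We represent the extreme rays of $U$ by the vertices of the polytope $\Pi=\{u\in U:\sum_iu_i=1\}$. These span $L$, because $u^*>0$ implies that $u^*+\varepsilon g\in U$ for any $g\in L$ and sufficiently small $\varepsilon>0$. Thus Step 1 below is possible. Step 3 is the procedure of Schrijver (1986) used by Van Vyve and Wolsey.

**Spanning Decomposition Algorithm**

1. Extend $u^*$ to a basis of $L$ with vertices $u^1,\dots,u^{r-1}$ of $\Pi$, and let $s=u^1+\dots+u^{r-1}$.
2. Set $\rho=u^*-\mu s$, with $\mu$ as large as possible subject to $\rho\ge0$.
3. While $\rho\ne0$, take a vertex of the face $\{u\in\Pi:u_i=0\text{ whenever }\rho_i=0\}$, and subtract from $\rho$ the largest multiple of it that leaves $\rho\ge0$.

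*Proof of Proposition 2* The remainder $\rho$ stays in $U$, so the face in Step 3 contains a multiple of $\rho$ and is nonempty. Every vector subtracted, beginning with $s$, is nonnegative and nonzero, and its support lies in that of the vector from which it is subtracted. Its weight is therefore positive and finite.

Each subtraction sets to zero a coordinate that is positive in the vector subtracted and zero in all later ones. So these vectors are linearly independent in $L$, and Step 3 is executed at most $r-1$ times. On termination, $u^*$ is a positive combination of at most $2r-2$ vertices. Their span contains $u^*,u^1,\dots,u^{r-1}$ and hence equals $L$. Stopping after Step 2 gives the spanning decomposition $u^*=\mu u^1+\dots+\mu u^{r-1}+\rho$ with $r$ terms.

For the running time, recall that the vertices of a rational polytope have size polynomial in that of its defining system, and that an optimal vertex for a rational objective can be found in polynomial time (Schrijver 1986). In Step 1, Gaussian elimination gives a vector $y$ orthogonal to $u^*$ and to the vertices already chosen, but not to all of $L$. Maximizing and minimizing $uy$ over $\Pi$ then yields a vertex with $uy\ne0$, which is the next one chosen. Each pass through Step 3 is one linear program. Finally, the weights solve a nonsingular triangular system with entries from $u^*$, $s$ and vertices of $\Pi$, so they and the remainders have polynomial size. □

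If the dual solution is basic, the retained constraints of (1) have linearly independent coefficient rows. Then $u\mapsto uB$ is injective on $L$, so $r\le n$ and fewer than $2n$ cuts are generated.

### An exact criterion

The spanning condition can be weakened to one that is also necessary. We keep the definition of $R$ from step (iv).

**Proposition 3** *Let $u^1,\dots,u^T\in U$ satisfy $u^*B=\sum_j\lambda_ju^jB$ with $\lambda>0$. Then $R^{\rm opt}=Y^{\rm opt}$ if and only if, for every $u\in L$, the vector $uB$ is a linear combination of $u^1B,\dots,u^TB$ and the retained rows of $A$.*

*Proof* As $v^*>0$, whenever (4) holds with positive weights, the minimizers over $R$ are the points at which all constraints of $R$ are tight. Applying this and Theorem 1 to a spanning decomposition gives

$$Y^{\rm opt}=\{x:Ax=b,\ uBx=ud\text{ for all }u\in L\}. \tag{5}$$

This set is nonempty, so $uB=0$ implies $ud=0$ for $u\in L$. Taking $u=u^*-\sum_j\lambda_ju^j$ shows that (4) also holds for the given family. Therefore

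$$R^{\rm opt}=\{x:Ax=b,\ u^jBx=u^jd\text{ for }j=1,\dots,T\}.$$

These equations form a subsystem of the consistent system (5). The solution sets agree exactly when the coefficient rows of the two systems span the same space. □

Proposition 5 of Van Vyve and Wolsey is phrased in terms of the orthogonal projection onto the column space of $B$. That projection has the same kernel as $u\mapsto uB$, so their condition is that the $u^jB$ span $\{uB:u\in L\}$. By Proposition 3 above, their condition is always sufficient. It is also necessary when $A$ has no rows or the dual solution is basic, since the row space of $A$ then meets $\{uB:u\in L\}$ only in zero.

## 3 An extended formulation of a covering problem on a four-cycle

Consider the edge inequalities

$$x_i+x_k\ge1,\qquad i\in\{1,2\},\ k\in\{3,4\}. \tag{6}$$

They are obtained by eliminating $w$ from

$$x_1+w\ge1,\qquad x_2+w\ge1,\qquad x_3-w\ge0,\qquad x_4-w\ge0.$$

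The projection cone is $U=\{u\ge0:u_1+u_2=u_3+u_4\}$, so $r=3$. Writing $e^i$ for the unit vectors, its extreme rays are the four vectors $e^i+e^k$, one for each inequality in (6).

*Example 4* Minimize $x_1+x_2+x_3+x_4$, with no constraints $Ax\ge b$. The only dual solution is $u^*=(1,1,1,1)$. We have $z=2$ and

$$Y^{\rm opt}=\{(t,t,1-t,1-t):t\in\mathbb R\}.$$

The point $(1,0,0,1)$ has value 2 and satisfies every inequality in (6) except $x_2+x_3\ge1$. By symmetry, none of the four inequalities can be omitted without changing the optimal set. By Theorem 1, a spanning decomposition into extreme rays therefore needs all $4=2r-2$ of them.

The original algorithm applies Step 3 directly to $u^*$. Here it stops after two rays, such as $e^1+e^3$ and $e^2+e^4$, so it preserves the optimal value but not the optimal set. Steps 1 and 2 remove this defect.

The same system shows that the rows of $A$ are needed in Proposition 3. Take $x_2+x_3\ge1$ as the constraint $Ax\ge b$, with $c=(1,2,2,1)$, $v^*=1$ and the same $u^*$. The two rays above now give $R^{\rm opt}=Y^{\rm opt}$, although their images do not span $\{uB:u\in L\}$.

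## 4 Final remarks

Like the original result, Theorem 1 concerns the reduced program. Its optimal set contains the optimal vectors $x$ of (1) and may be larger. The proof uses only $v^*\ge0$, so for this theorem all the rows of $Ax\ge b$ may be kept. We make no claim that the cuts define facets of the projection of the full extended formulation, and we have not tested whether the additional cuts from Step 1 help in branch-and-cut.
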